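# A second-moment proof of the minimax rate for threshold modified treatment policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A lower-threshold policy raises every continuous treatment value below $\delta$ to $\delta$, which puts an atom at the threshold. For a $\beta$-Hölder outcome regression and a treatment density of order $t^\kappa$, CausalSmith [2026] showed that the policy mean has minimax risk of order

$$r_n=n^{-1/2}+\delta^{\kappa+1}h^\beta,\qquad nh^{2\beta+1}(\delta+h)^\kappa\asymp1,$$

and that a total-Gram stabilized local-polynomial estimator attains it. The original proof uses fifteen lemmas, two exponential tail bounds, and four pairs of laws. This paper proves the same theorem, for the same estimator and with both lower-bound witnesses, from two short lemmas, the variance of a sum, and Jensen's inequality. The main step is a deterministic error bound that holds whether or not the estimator's Gram test succeeds. The companion theorem on honest interval length follows from the same lemmas. Both results hold for every $n\ge4$ and allow the sample blocks to overlap.

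## 1 Introduction

A modified treatment policy assigns each unit a dose that is a function of its natural dose [Haneuse and Rotnitzky, 2013, Díaz et al., 2021]. The clamp $A\mapsto\max\{A,\delta\}$ is a basic example. With stratum $X$, outcome $Y$, and outcome regression $\mu_x$, its observed-data mean is

$$\theta_\delta(P)=\mathbb E[Y\mathbf 1\{A>\delta\}]+\sum_x P(X=x,A\le\delta)\,\mu_x(\delta).$$

Sample averages estimate everything here except the point values $\mu_x(\delta)$. The estimator of CausalSmith [2026] fits a polynomial on $[\delta,\delta+h]$ when the local Gram matrix $G$ passes an eigenvalue test, and reports $1/2$ otherwise.

The first result, Theorem 1, is that paper's minimax risk theorem with a simpler proof. The original argument bounds the local-polynomial weights, computes a variance conditionally on the design, averages it using a binomial tail bound, and shows that the test fails with exponentially small probability. We replace these four steps by one inequality, valid for every sample:

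$$|\widetilde\mu_x-\mu_x(\delta)|\le\frac{3\|G-\mathbb EG\|+2\|R\|}{\lambda m}.$$

Here $\widetilde\mu_x$ is the clipped fit, $m$ is the expected number of observations in the window, $\lambda$ is a constant, and $R$ is the residual of the normal equations at the Taylor polynomial of $\mu_x$.

The inequality holds for a simple reason. If $G$ is near its mean, the test passes and the error is that of solving a well-conditioned linear system. If not, the right side exceeds one, while the left side never does. Since $G$ and $R$ are ordinary sums and the denominator is not random, second moments finish the upper bound. For the lower bound, one application of Jensen's inequality lets us use the two witnesses in the theorem as they stand.

The second result, Theorem 2, is the honest-length theorem of the same paper. Its expected-length bound comes from the same two cases.

**Standing conditions.** The *regime constants* are an integer $J\ge1$ and real numbers

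$$\beta,L>0,\quad \kappa\ge0,\quad 0<c_-\le\kappa+1\le c_+,\quad 0<p_{\min}\le1/J,\quad 0<\bar\delta<1,\quad 0<\alpha<1/2.$$

Throughout, $n\ge4$ and $\delta\in[0,\bar\delta]$. The symbol $\lesssim$ hides a factor depending only on the regime constants. All bounds therefore apply along any threshold sequence $(\delta_n)$ in $[0,\bar\delta]$.

Section 2 reviews earlier work. Sections 3 and 4 define the model and the procedures, Section 5 states the theorems, and Section 6 compares the proofs. Appendix A proves the two lemmas and Appendix B proves the theorems.

## 2 Related work

The model, estimator, interval, rate, and form of the witnesses are due to CausalSmith [2026], and we know of no other proof of its theorems. We keep several of its elementary steps and prove them again here. These are the population calculation in Lemma 1, the plug-in decomposition, the Bernoulli perturbations, and the coverage and two-point arguments for intervals.

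The closest analyses of the regression step are in the local-polynomial literature. Gaïffas [2005] obtains pointwise rates when the design density vanishes. Audibert and Tsybakov [2007] study an estimator that, like the present one, is clipped to $[0,1]$ and guarded by an eigenvalue test. Writing the error as an inverse Gram matrix times a residual vector is standard in this work, and both papers control the design by exponential inequalities. More recently, Ching et al. [2026] give a risk bound for a truncated local-polynomial estimator together with an exponential eigenvalue bound. Holzmann and Meister [2026], working with density ratios, bound the Gram fluctuation by its Frobenius second moment as we do. Their Theorem 7 keeps a separate exponential term for the trimming event.

Controlling a thresholded inverse by variances alone is also an old idea. Neumann [1997] does this for the reciprocal of an empirical characteristic function. Lemma 2 is a pathwise matrix version of the idea, adapted to a test whose cutoff is random.

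For lower bounds, it is classical that any bounded $\chi^2$ divergence suffices in Le Cam's two-point method [Tsybakov, 2009, Chapter 2]. The interval arguments belong to the theory of honest and bias-aware inference [Low, 1997, Armstrong and Kolesár, 2018]. Our contribution is the shorter route to the theorems, and we claim no novelty for these tools.

## 3 Setup and assumptions

We observe independent copies $O_1,\dots,O_n$ of $O=(X,A,Y)\in\{1,\dots,J\}\times[0,1]^2$ with law $P$. Put $\ell=\lceil\beta\rceil-1$ and $d=\ell+1$. Vectors in $\mathbb R^d$ are indexed by $0,\dots,\ell$, and $e_0=(1,0,\dots,0)^\top$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|V\|_{L^2}=(\mathbb E\|V\|^2)^{1/2}$. We write $\succeq$ for the positive semidefinite order and take $0^0=1$.

**Definition 1** (Model class). *The class $\mathcal M$ consists of the laws that satisfy the following in every stratum $x$.*

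- ***(Stratum mass.)*** $p_x=P(X=x)\ge p_{\min}$.
- ***(Thinning.)*** *Given $X=x$, the treatment has a density $\pi_x$ with $c_-t^\kappa\le\pi_x(t)\le c_+t^\kappa$ for almost every $t\in[0,1]$.*
- ***(Smoothness.)*** *$\mathbb E[Y\mid X,A]=\mu_X(A)$, where $\mu_x=\mu_x^P:[0,1]\to[0,1]$ is continuous and, with one-sided derivatives at the endpoints,*

$$\Big|\mu_x(t)-\sum_{j=0}^{\ell}\frac{\mu_x^{(j)}(s)}{j!}(t-s)^j\Big|\le L|t-s|^\beta,\qquad s,t\in[0,1].\tag{1}$$

**Definition 2** (Clamp target). *With $\nu=\mathbb E[Y\mathbf 1\{A>\delta\}]$ and $\omega_x=P(X=x,A\le\delta)$, set*

$$\theta_\delta(P)=\nu+\sum_x\omega_x\mu_x(\delta)=\mathbb E\,\mu_X(\max\{A,\delta\}).\tag{2}$$

The second form follows by conditioning on $(X,A)$. It shows that $\theta_\delta(P)\in[0,1]$.

**Definition 3** (Bandwidth and rate). *Let $F(s)=ns^{2\beta+1}(\delta+s)^\kappa$. The bandwidth is $h=\inf\{s\in(0,1-\bar\delta]:F(s)\ge1\}$, or $h=1-\bar\delta$ if this set is empty. The rate is $r_n=n^{-1/2}+\delta^{\kappa+1}h^\beta$.*

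The function $F$ is continuous and strictly increasing, with $F(0)=0$. So either $F(h)=1$, or $h=1-\bar\delta$ and $F(h)<1$. In both cases

$$0<h\le1-\bar\delta,\qquad(1-\bar\delta)^{2\beta+\kappa+1}\le nh^{2\beta+1}(\delta+h)^\kappa\le1.\tag{3}$$

## 4 Estimation and honest intervals

The procedures are those of CausalSmith [2026, Algorithms 1 and 2]. Call deterministic blocks $I_0,I_1,I_2\subseteq\{1,\dots,n\}$ *admissible* if each has at least $\lfloor n/4\rfloor$ elements, and hence at least $n/7$. The original paper also requires them to be disjoint, which we will not need.

**Definition 4** (Local design). *Let $v(u)=(1,u,\dots,u^\ell)^\top$ and $U_i=(A_i-\delta)/h$, and put*

$$K_{ix}=\mathbf 1\{X_i=x,\ 0\le U_i\le1\},\quad z_{ix}=K_{ix}v(U_i),\quad N_x=\sum_{i\in I_2}K_{ix},\quad G_x=\sum_{i\in I_2}z_{ix}z_{ix}^\top.$$

*The reference matrices and the test constant are*

$$M_\rho=\frac{\int_0^1v(u)v(u)^\top(\rho+u)^\kappa\,du}{\int_0^1(\rho+u)^\kappa\,du},\qquad\lambda=\frac{c_-}{c_+}\inf_{\rho\ge0}\lambda_{\min}(M_\rho).$$

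*The Gram test passes on the event $\Omega_x=\{N_x>0,\ G_x\succeq\tfrac12\lambda N_x\,\mathrm{Id}\}$. On this event set $w_{ix}=e_0^\top G_x^{-1}z_{ix}$.*

The inverse exists because $\lambda>0$ by Lemma 1. Below, $\Pi(t)=\min\{1,\max\{0,t\}\}$.

**Algorithm 1** (Total-Gram estimator).

1. Compute $\widehat\nu=|I_0|^{-1}\sum_{i\in I_0}Y_i\mathbf 1\{A_i>\delta\}$ and $\widehat\omega_x=|I_1|^{-1}\sum_{i\in I_1}\mathbf 1\{X_i=x,A_i\le\delta\}$.
2. Set $\widetilde\mu_x=\Pi(\sum_{i\in I_2}w_{ix}Y_i)$ on $\Omega_x$, and $\widetilde\mu_x=1/2$ otherwise.
3. Return $\widehat\theta_n=\Pi(\widehat\nu+\sum_x\widehat\omega_x\widetilde\mu_x)$.

**Algorithm 2** (Bias-aware interval).

1. Set $\tau=\sqrt{\log(12J/\alpha)/2}$, and $\tau_j=\tau|I_j|^{-1/2}$ for $j=0,1$.
2. On $\Omega_x$, set $B_x=Lh^\beta\sum_{i\in I_2}|w_{ix}|+\tau(\sum_{i\in I_2}w_{ix}^2)^{1/2}$ and $D_x=(\widehat\omega_x+\tau_1)B_x+\tau_1$. Otherwise set $D_x=\widehat\omega_x+\tau_1$.
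3. Return $\mathrm{CI}_n=\{t\in[0,1]:|t-\widehat\theta_n|\le\tau_0+\sum_xD_x\}$.

## 5 Main statistical results

**Definition 5** (Minimax criteria). *An interval procedure $C_n$ is honest if $P^{\otimes n}\{\theta_\delta(P)\in C_n\}\ge1-\alpha$ for all $P\in\mathcal M$. With $T$ ranging over $[0,1]$-valued estimators, set*

$$R_n^\star=\inf_T\sup_{P\in\mathcal M}\mathbb E_P|T-\theta_\delta(P)|,\qquad L_n^\star=\inf_{C_n\text{ honest}}\ \sup_{P\in\mathcal M}\mathbb E_P\operatorname{len}(C_n).$$

**Theorem 1** (Minimax risk). *There are $0<c<C$ and $a\in(0,1/4]$, depending only on the regime constants, such that for all $n\ge4$, all $\delta\in[0,\bar\delta]$, and all admissible blocks,*

$$cr_n\le R_n^\star\le\sup_{P\in\mathcal M}\mathbb E_P|\widehat\theta_n-\theta_\delta(P)|\le\sup_{P\in\mathcal M}\|\widehat\theta_n-\theta_\delta(P)\|_{L^2}\le Cr_n.$$

*The lower bound is witnessed by laws $P_0,P_1,P_2\in\mathcal M$ that have Bernoulli outcomes, share the same $p_x$ and $\pi_x$, and satisfy the following for all $x$ and all $t\in[0,1]$.*

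- ***(Global shift.)*** *$\mu_x^{P_1}(t)-\mu_x^{P_0}(t)=n^{-1/2}$, and $\theta_\delta(P_1)-\theta_\delta(P_0)\ge cn^{-1/2}$.*
- ***(Localized perturbation.)*** *$\mu_x^{P_2}(t)-\mu_x^{P_0}(t)=ah^\beta b((t-\delta)/h)$, where $b:\mathbb R\to[0,1]$ is continuous, vanishes outside $[-1,1]$, and has $b(0)=1$. Also $\theta_\delta(P_2)-\theta_\delta(P_0)\ge c\,\delta^{\kappa+1}h^\beta$.*
- ***(Divergence.)*** *For $j=1,2$, $P_j^{\otimes n}\ll P_0^{\otimes n}$ and*

$$\chi^2(P_j^{\otimes n},P_0^{\otimes n})=\int\Big(\frac{dP_j^{\otimes n}}{dP_0^{\otimes n}}-1\Big)^2dP_0^{\otimes n}\le C.$$

Taking $\delta=\delta_n$ and disjoint blocks gives every assertion of Theorem 1 of CausalSmith [2026]. The pair called $(Q_0,Q_1)$ there is $(P_0,P_2)$ here.

**Theorem 2** (Honest length). *There are $0<c<C$, depending only on the regime constants, such that for all $n\ge4$, all $\delta\in[0,\bar\delta]$, and all admissible blocks, $\mathrm{CI}_n$ is honest and*

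$$cr_n\le L_n^\star\le\sup_{P\in\mathcal M}\mathbb E_P\operatorname{len}(\mathrm{CI}_n)\le Cr_n.$$

The same specialization gives Theorem 2 of that paper.

## 6 Discussion, limitations, and open questions

Table 1 compares the two proofs of Theorem 1. The first row is the same calculation in shorter form. In the other three rows, parts of the original argument are no longer needed.

| Task | CausalSmith [2026] | This paper |
|---|---|---|
| Population Gram matrix | Lemmas 1–6 and 11 | Lemma 1 |
| Failure of the Gram test | Exponential Gram concentration (Lemma 17) | The trivial case of Lemma 2 |
| Bias and noise of the fit | Weight identities and bounds (Lemmas 7–9, 12), a binomial tail (Lemma 13), a conditional variance (Lemma 15) | Moments of two sums |
| Lower bound | Four pairs of laws, two of them shrunk to force $\chi^2<4$ | The two pairs in the statement |

*Table 1: Ingredients of the two proofs.*

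The exponential bound on the Gram test is not being used in disguise. Our risk upper bound uses independence only through (4) below, so it remains valid for pairwise independent observations. In that setting the exponential bound is false.

To see this, take $J=1$, $\kappa=0$, and $\delta=\bar\delta/2$. Let $A_i$ be the fractional part of $V+iW$, where $V,W$ are independent and uniform on $[0,1]$, and let the outcomes be fair coins independent of each other and of $(V,W)$. The $A_i$ are uniform and pairwise independent. They all lie in $[1/2,1)$ when $1/2\le V<3/4$ and $W\le1/(4n)$. For large $n$ the window is then empty, so the test fails with probability at least $1/(16n)$.

**Limitations.** Our argument gives only $\Pr(\Omega_x^c)\lesssim h^{2\beta}$. This is weaker than the auxiliary exponential estimate in the original paper, which neither theorem asserts. We do not revisit that paper's phase diagram, causal lift, or continuity-only model, and we do not optimize constants.

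**Open questions.** CausalSmith [2026] asks about adaptation to unknown $\beta,L,\kappa$ and about the sharp constant for honest length. The present proof settles neither question.

# Appendices

## A Proofs and verification note

Fix $P\in\mathcal M$ and a stratum $x$, and drop the index $x$ from the objects in Definition 4. Unmarked sums over $i$ run over $I_2$. Put

$$m=\mathbb EN,\qquad\bar G=\mathbb EG.$$

Note that $N=G_{00}$ and $m=\bar G_{00}$. The first lemma describes the design on average.

**Lemma 1** (Population design). *We have $0<\lambda\le1$, $\bar G\succeq\lambda m\,\mathrm{Id}$, and $m\gtrsim h^{-2\beta}$.*

*Proof.* For $\rho\ge0$ and $u\in[0,1]$,

$$(\rho+1)u\le\rho+u\le\rho+1.$$

Use the left inequality in the numerator of $M_\rho$ and the right one in the denominator. This gives $M_\rho\succeq\int_0^1v(u)v(u)^\top u^\kappa\,du$. The last matrix does not depend on $\rho$, and it is positive definite because a nonzero polynomial has finitely many roots. Hence $\lambda>0$. Also $\lambda\le1$, since $(M_\rho)_{00}=1$ and $c_-\le c_+$.

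By (3), the window $[\delta,\delta+h]$ lies in $[0,1]$. So $\bar G=\int_0^1vv^\top f$ and $m=\int_0^1f$, where $f(u)=|I_2|\,p_xh\,\pi_x(\delta+hu)$. With $\rho=\delta/h$ and $k=|I_2|\,p_xh^{\kappa+1}$, the thinning condition reads

$$c_-k(\rho+u)^\kappa\le f(u)\le c_+k(\rho+u)^\kappa\quad\text{a.e.}$$

Therefore $\bar G/m\succeq(c_-/c_+)M_\rho\succeq\lambda\,\mathrm{Id}$. Finally, by (3),

$$m\ge\frac{c_-k(\rho+1)^\kappa}{\kappa+1}\gtrsim nh(\delta+h)^\kappa\gtrsim h^{-2\beta}.\qquad\square$$

The second lemma is deterministic and covers both branches of the estimator.

**Lemma 2** (Pathwise error bound). *Let $\Delta=3\|G-\bar G\|/(\lambda m)$. If $\Delta\le1$, then $\frac23m\le N\le\frac43m$ and $\Omega$ holds. Moreover, for every sample and every $\gamma\in\mathbb R^d$ with $\gamma_0\in[0,1]$,*

$$|\widetilde\mu_x-\gamma_0|\le\Delta+\frac{2\|R\|}{\lambda m},\qquad\text{where }R=\sum_iz_i(Y_i-z_i^\top\gamma).$$

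*Proof.* If $\Delta>1$, the bound holds because $\widetilde\mu_x$ and $\gamma_0$ both lie in $[0,1]$.

Suppose $\Delta\le1$, so that $\|G-\bar G\|\le\lambda m/3$. The Frobenius norm dominates each entry and the operator norm. Lemma 1 therefore gives $|N-m|\le m/3$ and

$$G\succeq\tfrac23\lambda m\,\mathrm{Id}\succeq\tfrac12\lambda N\,\mathrm{Id}.$$

Thus $\Omega$ holds. Since $R=\sum_iz_iY_i-G\gamma$,

$$\Big|\sum_iw_iY_i-\gamma_0\Big|=|e_0^\top G^{-1}R|\le\frac{3\|R\|}{2\lambda m}.$$

Applying $\Pi$ cannot increase the distance to $\gamma_0$. $\square$

**Verification note.** The proofs in this paper have not been machine-checked, and they assume no result of CausalSmith [2026]. The only fact about sums needed for Theorem 1 is that independent square-integrable random vectors or matrices satisfy

$$\mathbb E\Big\|\sum_i(V_i-\mathbb EV_i)\Big\|^2\le\sum_i\mathbb E\|V_i\|^2\tag{4}$$

over any finite index set, because the cross terms vanish. The coverage claim in Theorem 2 also uses Hoeffding [1963, Theorem 2]: for finitely many independent $V_i\in[0,1]$ and fixed reals $w_i$,

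$$\Pr\Big\{\Big|\sum_iw_i(V_i-\mathbb EV_i)\Big|>\tau\Big(\sum_iw_i^2\Big)^{1/2}\Big\}\le2e^{-2\tau^2}=\frac{\alpha}{6J}.\tag{5}$$

## B Proofs of the main results

*Proof of Theorem 1.*

**1. The regression at the threshold.** Apply Lemma 2 with $\gamma_j=h^j\mu_x^{(j)}(\delta)/j!$, so that $\gamma_0=\mu_x(\delta)$. Put $\xi_i=Y_i-z_i^\top\gamma$. When $K_i=1$, the number $z_i^\top\gamma$ is the Taylor polynomial of $\mu_x$ at $\delta$, evaluated at $A_i$. On that event (1) gives

$$|\mathbb E[\xi_i\mid X_i,A_i]|\le Lh^\beta,\qquad|\xi_i|\le1+L.$$

Since $\|z_iz_i^\top\|=\|z_i\|^2\le dK_i$, these bounds and (4) yield

$$\|\mathbb ER\|\le\sqrt d\,Lh^\beta m,\qquad\mathbb E\|R-\mathbb ER\|^2\le d(1+L)^2m,\qquad\mathbb E\|G-\bar G\|^2\le d^2m.$$

Lemma 1 gives $m^{-1/2}\lesssim h^\beta$. Taking $L^2$ norms in Lemma 2, we obtain

$$\|\Delta\|_{L^2}\lesssim h^\beta,\qquad\|\widetilde\mu_x-\mu_x(\delta)\|_{L^2}\lesssim h^\beta.\tag{6}$$

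**2. The upper bound.** Because $\theta_\delta(P)$ and $\widetilde\mu_x$ lie in $[0,1]$,

$$\begin{aligned}|\widehat\theta_n-\theta_\delta(P)|&\le|\widehat\nu-\nu|+\sum_x|\widehat\omega_x\widetilde\mu_x-\omega_x\mu_x(\delta)|,\\|\widehat\omega_x\widetilde\mu_x-\omega_x\mu_x(\delta)|&\le|\widehat\omega_x-\omega_x|+\omega_x|\widetilde\mu_x-\mu_x(\delta)|.\end{aligned}\tag{7}$$

By (4), both $\widehat\nu-\nu$ and $\widehat\omega_x-\omega_x$ have $L^2$ norm $\lesssim n^{-1/2}$. Thinning gives $\omega_x\le c_+\delta^{\kappa+1}$. With (6), this proves $\|\widehat\theta_n-\theta_\delta(P)\|_{L^2}\lesssim r_n$. The two middle inequalities of the theorem follow from the definition of $R_n^\star$ and from Cauchy–Schwarz.

**3. The witnesses.** For continuous $g:[0,1]\to[0,1/2]$, define a law $P[g]$ as follows. The stratum is uniform, $A$ is independent of it with density $(\kappa+1)t^\kappa$, and $Y$ is conditionally Bernoulli with mean $1/2+g(A)$. By the standing conditions, $P[g]\in\mathcal M$ whenever $g$ satisfies (1). Let $P_0=P[0]$ and $P_j=P[g_j]$, where

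$$g_1(t)=n^{-1/2},\qquad g_2(t)=ah^\beta b\Big(\frac{t-\delta}h\Big),\qquad b(u)=\max\{1-u^2,0\}^{\ell+2}.$$

The bump $b$ is $C^{\ell+1}$ with compact support. So $b^{(\ell)}$ is bounded and Lipschitz, and hence Hölder of order $\beta-\ell\in(0,1]$ with some constant $H=H(\beta)>0$. By Taylor's theorem, $b$ satisfies (1) on $\mathbb R$ with constant $H$. By scaling, $g_2$ satisfies it with constant $aH$. Choose

$$a=\min\{1/4,\ L/H,\ (2\kappa+2)^{-1/2}\}.$$

Since $n\ge4$ and $h\le1$, both $g_j$ take values in $[0,1/2]$. Thus $P_0,P_1,P_2\in\mathcal M$. Write $\mathbb E_j$ for expectation under $P_j$ or its $n$-fold product.

By (2), the separation $s_j=\theta_\delta(P_j)-\theta_\delta(P_0)$ equals $\mathbb E_0\,g_j(\max\{A,\delta\})$. As $g_2\ge0$ and $P_0(A\le\delta)=\delta^{\kappa+1}$,

$$s_1=n^{-1/2},\qquad s_2\ge a\,\delta^{\kappa+1}h^\beta,\qquad\max\{s_1,s_2\}\ge ar_n/2.\tag{8}$$

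Next, $n\mathbb E_0g_1(A)^2=1$. Since $g_2$ vanishes outside $[\delta-h,\delta+h]$, (3) gives

$$n\mathbb E_0g_2(A)^2\le n\,a^2h^{2\beta}\cdot2h\,(\kappa+1)(\delta+h)^\kappa\le1.$$

The law $P[g]^{\otimes n}$ has density $Z_g=\prod_{i=1}^n\{1+2(2Y_i-1)g(A_i)\}$ with respect to $P_0^{\otimes n}$. Under $P_0$, the variable $2Y-1$ is a fair sign independent of $A$, so

$$1+\chi^2(P[g]^{\otimes n},P_0^{\otimes n})=\mathbb E_0Z_g^2=\{1+4\mathbb E_0g(A)^2\}^n\le\exp\{4n\mathbb E_0g(A)^2\}.\tag{9}$$

For $g_1$ and $g_2$, the right side is at most $e^4$.

**4. The lower bound.** Fix $j\in\{1,2\}$ and let $Z=Z_{g_j}$. Jensen's inequality gives

$$\mathbb E_0\min\{1,Z\}\ge\mathbb E_0\frac Z{1+Z}=\mathbb E_j\frac1{1+Z}\ge\frac1{1+\mathbb E_jZ}=\frac1{1+\mathbb E_0Z^2}\ge\frac1{1+e^4}.$$

For any estimator $T$, the triangle inequality then gives

$$\mathbb E_0|T-\theta_\delta(P_0)|+\mathbb E_j|T-\theta_\delta(P_j)|\ge s_j\,\mathbb E_0\min\{1,Z\}\ge\frac{s_j}{1+e^4}.$$

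By (8), $R_n^\star\ge cr_n$ with $c=a/\{4(1+e^4)\}$. With this $c$, and with $C$ at least $e^4$ and at least the constant from Step 2, (8) and (9) also give the stated properties of the witnesses. $\square$

*Proof of Theorem 2.* Keep the notation of the preceding proof. On $\Omega_x$, the definition of the weights gives

$$\sum_iw_iz_i^\top=e_0^\top,\qquad\sum_iw_i^2=e_0^\top G^{-1}e_0\le\frac2{\lambda N}.\tag{10}$$

**1. Coverage.** Condition on all the $(X_i,A_i)$. The outcomes remain independent, and $\Omega_x$ and the weights are fixed. On $\Omega_x$, (10) gives $\sum_iw_iY_i-\mu_x(\delta)=\sum_iw_i\xi_i$. The conditional mean of this sum is at most $Lh^\beta\sum_i|w_i|$ in absolute value.

Apply (5) conditionally to these sums, and unconditionally to $\widehat\nu$ and each $\widehat\omega_x$. Outside an event of probability at most $(2J+1)\alpha/(6J)\le\alpha$, we have for all $x$

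$$|\widehat\nu-\nu|\le\tau_0,\qquad|\widehat\omega_x-\omega_x|\le\tau_1,\qquad|\widetilde\mu_x-\mu_x(\delta)|\le B_x\ \text{ if }\Omega_x\text{ holds}.$$

These bounds imply $|\widehat\omega_x\widetilde\mu_x-\omega_x\mu_x(\delta)|\le D_x$. On $\Omega_x$ this follows from the second line of (7). Off $\Omega_x$ it holds because both products lie in $[0,\widehat\omega_x+\tau_1]$. The first line of (7) now gives $\theta_\delta(P)\in\mathrm{CI}_n$.

**2. Expected length.** Extend $B_x$ by setting it to $1$ off $\Omega_x$, so that $D_x\le(\widehat\omega_x+\tau_1)B_x+\tau_1$ always. On $\Omega_x$ at most $N$ weights are nonzero, so (10) and Cauchy–Schwarz give

$$B_x\le\sqrt{2/\lambda}\,\big(Lh^\beta+\tau N^{-1/2}\big).$$

Thus $B_x\lesssim1$ on every sample. When $\Delta\le1$, Lemmas 1 and 2 improve this to $B_x\lesssim h^\beta$. Hence $B_x\lesssim h^\beta+\Delta$, and (6) gives $\|B_x\|_{L^2}\lesssim h^\beta$. By Cauchy–Schwarz,

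$$\mathbb ED_x\le\|\widehat\omega_x+\tau_1\|_{L^2}\|B_x\|_{L^2}+\tau_1\lesssim(\delta^{\kappa+1}+n^{-1/2})h^\beta+n^{-1/2}\lesssim r_n.$$

The upper bound follows from $\operatorname{len}(\mathrm{CI}_n)\le2\tau_0+2\sum_xD_x$.

**3. The lower bound.** Define $\varepsilon\in(0,1)$ by $e^{4\varepsilon^2}-1=(1-2\alpha)^2$. Choose $j$ with $s_j\ge ar_n/2$, and let $P'=P[\varepsilon g_j]\in\mathcal M$. Its target differs from that of $P_0$ by $\varepsilon s_j$. By (9), the total variation distance between the two sample laws is

$$\tfrac12\mathbb E_0|Z_{\varepsilon g_j}-1|\le\tfrac12\big(e^{4\varepsilon^2}-1\big)^{1/2}=\tfrac12(1-2\alpha).$$

Under $P_0^{\otimes n}$, an honest interval $C_n$ therefore misses $\theta_\delta(P_0)$ with probability at most $\alpha$, and misses $\theta_\delta(P')$ with probability at most $\alpha+\frac12(1-2\alpha)$. It contains both with probability at least $\frac12(1-2\alpha)$. Hence

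$$\mathbb E_0\operatorname{len}(C_n)\ge\tfrac14(1-2\alpha)\,\varepsilon a\,r_n.$$

This bounds $L_n^\star$ from below. The middle inequality of the theorem holds because $\mathrm{CI}_n$ is honest. $\square$

## References

Timothy B. Armstrong and Michal Kolesár. Optimal inference in a class of regression models. *Econometrica*, 86(2):655–683, 2018.

Jean-Yves Audibert and Alexandre B. Tsybakov. Fast learning rates for plug-in classifiers. *The Annals of Statistics*, 35(2):608–633, 2007.

CausalSmith. Minimax inference for threshold modified treatment policies with continuous treatments. Manuscript, September 11, 2026.

Michelle Ching, Ioana Popescu, Nico Smith, Tianyi Ma, William G. Underwood, and Richard J. Samworth. Efficient and minimax optimal in-context nonparametric regression with transformers. arXiv:2601.15014, 2026.

Iván Díaz, Nicholas Williams, Katherine L. Hoffman, and Edward J. Schenck. Nonparametric causal effects based on longitudinal modified treatment policies. *Journal of the American Statistical Association*, 118(542):846–857, published online 2021.

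Stéphane Gaïffas. Convergence rates for pointwise curve estimation with a degenerate design. *Mathematical Methods of Statistics*, 14:1–27, 2005.

Sebastian Haneuse and Andrea Rotnitzky. Estimation of the effect of interventions that modify the received treatment. *Statistics in Medicine*, 32(30):5260–5277, 2013.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Hajo Holzmann and Alexander Meister. Local polynomial density ratio estimation. arXiv:2609.38412, 2026.

Mark G. Low. On nonparametric confidence intervals. *The Annals of Statistics*, 25(6):2547–2554, 1997.

Michael H. Neumann. On the effect of estimating the error density in nonparametric deconvolution. *Journal of Nonparametric Statistics*, 7(4):307–330, 1997.

Alexandre B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, New York, 2009.
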